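\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Bas}{\mathcal{B}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}

\title{Tight Spectral Frames on the Permutahedron:\\
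A Proof by a Trace and a Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tallies of an election in which voters rank $n$ candidates form a signal on the permutahedron. Chen, DeJong, Halverson, and Shuman analyze such signals with a dictionary of lifted Schreier graph eigenvectors, and prove that it is a union of mutually orthogonal Parseval frames, adapted to both the isotypic components and the Laplacian eigenspaces. Their proof rests on the double centralizer theorem and the theory of group frames, and later treatments rest on the Schur orthogonality relations. We give a short proof that needs none of these. One trace shows that the frame operators of the pieces add up to the identity, and a dimension count then forces them to be mutually orthogonal projections. The only input is the classical decomposition of the group algebra into Specht modules, which we also prove from the definitions. Neither Schur's lemma nor the irreducibility of any module is used.
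\end{abstract}

\section{Introduction}\label{Se:intro}

When every voter in an election ranks the same $n$ candidates, the outcome is a function on the symmetric group $\Sn$ that records how often each ranking was chosen. A natural domain for this function is the \emph{permutahedron} $\PP_n$, the graph in which two rankings are joined if exchanging two consecutively ranked candidates turns one into the other.

Chen, DeJong, Halverson, and Shuman \cite{chen} construct a dictionary for such signals in which every atom has a single symmetry type and a single graph frequency. Their main theorem \cite[Thm.~1]{chen} says that the dictionary is a Parseval frame, and that it splits into mutually orthogonal Parseval frames, one for each eigenvector used to build it. This is what allows the energy of a data set to be divided among interpretable effects, such as the popularity of a candidate.

The existing arguments (Sec.~\ref{Se:related}) work from the pieces to the whole. They use irreducibility to show that each piece is tight and that different pieces are orthogonal, and then assemble the pieces. We go in the opposite direction. The frame operator of the whole dictionary is a trace, and once it is known to be the identity, there is no room for the pieces to overlap.

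This note makes three contributions. First, we prove the full theorem by this two-step argument (Thm.~\ref{Th:frame} in Sec.~\ref{Se:proof}). Second, we obtain the companion result on the reduced dictionary \cite[Thm.~2]{chen} from a one-line sign computation (Thm.~\ref{Th:reduced}). Third, we give a direct proof of the one classical fact that we use, so that no orthogonality relation enters indirectly (Sec.~\ref{Se:revisited}). Altogether, the proofs assume only linear algebra and basic facts about permutations.

\section{Related Work}\label{Se:related}

We first recall the classical setting in which the theorem is stated, and then describe the two known ways to prove it.

\subsection{Specht Modules and the Group Algebra}\label{Se:specht}

Signals are elements $\f=\sum_\sigma \f(\sigma)\e_\sigma$ of the group algebra $\R[\Sn]$, in which the basis $\{\e_\sigma\}$ is orthonormal. The group acts on both sides, by $\tau\e_\sigma=\e_{\tau\sigma}$ and $\e_\sigma\tau=\e_{\sigma\tau}$.

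For an integer partition (or \emph{shape}) $\gamma=[\gamma_1,\ldots,\gamma_\ell]\vdash n$, let $\Pi_\gamma$ be the set of ordered set partitions of $\{1,\ldots,n\}$ whose $i$th block has size $\gamma_i$, and let $m_\gamma=|\Pi_\gamma|$. The group permutes $\Pi_\gamma$ transitively. It therefore acts by orthogonal matrices on the space $\R[\Pi_\gamma]$ with orthonormal basis $\{\e_\mu\}_{\mu\in\Pi_\gamma}$:
\[
\sigma\e_\mu=\e_{\sigma\mu},\qquad\text{or equivalently,}\qquad (\sigma\x)(\mu)=\x(\sigma^{-1}\mu).
\]
We extend this action linearly to $\R[\Sn]$. The corresponding right action is $\x\sigma:=\sigma^{-1}\x$.

A \emph{tableau} $t$ of shape $\gamma$ is an arrangement of $1,\ldots,n$ in left-justified rows of lengths $\gamma_1,\ldots,\gamma_\ell$. Its rows form an element $\pi_t\in\Pi_\gamma$, and the permutations preserving each of its columns form a group $C_t$. Put
\[
a_t:=\sum_{\beta\in C_t}\sign(\beta)\,\beta,\qquad
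\q_t:=a_t\e_{\pi_t}=\sum_{\beta\in C_t}\sign(\beta)\,\e_{\beta\pi_t}.
\]
Then $a_t\beta=\sign(\beta)a_t$ for $\beta\in C_t$, and $\sigma\q_t=\q_{\sigma t}$ for $\sigma\in\Sn$. Also $\q_t\neq0$, because the partitions $\beta\pi_t$ are distinct. The \emph{Specht module} $V_\gamma\subseteq\R[\Pi_\gamma]$ is the invariant subspace spanned by the vectors $\q_t$, and $d_\gamma:=\dim V_\gamma$. (With its right action, this space is called $V_\gamma^*$ in \cite{chen}.) The \emph{isotypic component} $W_\gamma$ is the sum of all right submodules of $\R[\Sn]$ that are isomorphic to $V_\gamma$.

The starting point of \cite{chen}, as of all Fourier analysis on $\Sn$, is the isomorphism of left modules
\begin{equation}\label{eq:regular}
\R[\Sn]\;\cong\;\bigoplus_{\gamma\vdash n}V_\gamma^{\oplus d_\gamma}
\end{equation}
(see, e.g., \cite[Ch.~1--2]{sagan}). It asserts only the existence of a linear bijection that commutes with the group, and says nothing about inner products. We prove it in Sec.~\ref{Se:direct}.

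\subsection{The Group Frame Approach}

Chen et al.\ \cite{chen} use the double centralizer theorem to identify $W_\gamma$ with $V_\gamma\otimes V_\gamma^*$, and deduce that the liftings of one eigenvector span an irreducible module. Tightness then comes from the theorem that a nonzero orbit in an irreducible module is a tight frame \cite[Thm.~10.5]{waldron}, and the frame bound from a sum over cosets. Orthogonality takes two further arguments: uniqueness of invariant inner products within a shape, and orthogonality of isotypic components between shapes.

\subsection{The Coefficient Function Approach}

The closest work to ours is that of Beck and Ghandehari \cite{beck1}, extended with Hudson and Paltenstein to weighted Cayley graphs of all finite groups \cite{beck2}. They build frames from coefficient functions of irreducible representations, and relate the dictionary of \cite{chen} to this setting in \cite[Rem.~III.8]{beck1} and \cite[Sec.~3.3]{beck2}. We share their view of the atoms as coefficient functions.

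\emph{Where does the work lie in this approach?} It lies in the Frobenius--Schur theorem \cite[Thm.~II.1]{beck1}, which says that the suitably scaled matrix entries of the irreducible unitary representations form an orthonormal basis of the signal space. Once the Specht modules are known to be irreducible over $\mathbb{C}$, pairwise inequivalent, and exhaustive, the frame theorem follows quickly from that basis. Both tightness and orthogonality are then inherited from the Schur orthogonality relations.

\subsection{Other Related Arguments}

Each of our two steps adapts a classical device. The trace of the regular representation is the usual way to verify Fourier inversion on a finite group \cite[Sec.~6.2]{serre} and the unitarity of the Fourier transform \cite{childs}. The dimension count is the linear algebra behind Cochran's theorem in the analysis of variance \cite{cochran}; see \cite{marsaglia} for its matrix form. Our observation is that these two devices, applied to the frame operators, give every assertion of the theorem at once.

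\section{Tight Spectral Frames via a Trace and a Dimension Count}\label{Se:proof}

In this section, we recall the construction of \cite{chen}, identify the spaces spanned by its atoms, and prove the two frame theorems.

\subsection{Preliminaries: Schreier Graphs and Liftings}

Let $S$ be the set of adjacent transpositions. For each $s\in S$, the permutahedron joins $\sigma\in\Sn$ to $\sigma s$, and the \emph{Schreier graph} $\PP_\gamma$ joins $\mu\in\Pi_\gamma$ to $s\mu$. Since $s=s^{-1}$, their Laplacians are the symmetric operators
\begin{equation}\label{eq:laplacians}
\Lap\f=\sum_{s\in S}(\f-\f s)\qquad\text{and}\qquad\Lap_\gamma\x=\sum_{s\in S}(\x-\x s).
\end{equation}
Let $U_\lambda:=\ker(\Lap-\lambda\mathbf{I})$ and $Z_{\gamma,\lambda}:=W_\gamma\cap U_\lambda$, and let $\Lambda_\gamma$ be the set of $\lambda$ with $Z_{\gamma,\lambda}\neq\{0\}$.

By \eqref{eq:laplacians}, $\Lap_\gamma$ preserves $V_\gamma$. Fix any orthonormal basis $\Bas_\gamma$ of $V_\gamma$ consisting of eigenvectors of $\Lap_\gamma$. Let $\Bas_{\gamma,\lambda}$ be the set of those with eigenvalue $\lambda$, let $\kappa_{\gamma,\lambda}:=|\Bas_{\gamma,\lambda}|$, and let $\Bas$ be the disjoint union of the $\Bas_\gamma$.

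For $\pi\in\Pi_\gamma$, the \emph{characteristic matrix} $\B_\pi$ has $(\sigma,\mu)$ entry $1$ if $\sigma\mu=\pi$, and $0$ otherwise. Thus it lifts $\x\in\R[\Pi_\gamma]$ to the signal
\begin{equation}\label{eq:lift}
(\B_\pi\x)(\sigma)=\x(\sigma^{-1}\pi)=(\sigma\x)(\pi).
\end{equation}

\begin{proposition}\label{Pr:span}
For every $\gamma\vdash n$ and $\lambda\in\R$, the vectors $\B_\pi\vb$ with $\pi\in\Pi_\gamma$ and $\vb\in\Bas_{\gamma,\lambda}$ are nonzero and span $Z_{\gamma,\lambda}$. In particular, $\Lambda_\gamma$ is the set of eigenvalues of $\Lap_\gamma$ on $V_\gamma$.
\end{proposition}

\begin{proof}
The map $\B_\pi$ is injective because $\sigma^{-1}\pi$ runs through all of $\Pi_\gamma$. It commutes with the right action because $\B_\pi(\x\tau)$ and $(\B_\pi\x)\tau$ both take the value $(\sigma\tau^{-1}\x)(\pi)$ at $\sigma$. Hence $\B_\pi V_\gamma\subseteq W_\gamma$ and, by \eqref{eq:laplacians}, $\Lap\B_\pi=\B_\pi\Lap_\gamma$.

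Conversely, let $T:V_\gamma\to\R[\Sn]$ be a linear map that commutes with the right action. The value of $T\x$ at the identity is linear in $\x$, so it equals $\sum_\pi b_\pi\x(\pi)$ for some scalars $b_\pi$. Then
\[
(T\x)(\sigma)=\bigl((T\x)\sigma^{-1}\bigr)(1)=\bigl(T(\sigma\x)\bigr)(1)=\sum_\pi b_\pi(\B_\pi\x)(\sigma).
\]
So $W_\gamma$ is spanned by the Laplacian eigenvectors $\B_\pi\vb$ with $\pi\in\Pi_\gamma$ and $\vb\in\Bas_\gamma$, and $W_\gamma\cap U_\lambda$ is spanned by those of eigenvalue $\lambda$.
\end{proof}

\subsection{The Frame Theorems}

A finite family $\{\bphi_j\}$ in a subspace $E$, with repetitions allowed, is a \emph{tight Parseval frame} for $E$ if $\sum_j\langle\f,\bphi_j\rangle^2=\|\f\|^2$ for all $\f\in E$. For $\vb\in\Bas_\gamma$, the atoms of \cite{chen} are
\[
\bphi_{\vb,\pi}:=\sqrt{\frac{d_\gamma}{n!}}\;\B_\pi\vb,\qquad\pi\in\Pi_\gamma.
\]
Let $\Phi_\vb:=\{\bphi_{\vb,\pi}\}_{\pi\in\Pi_\gamma}$, let $E_\vb$ be its span, and form the multiset unions
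\[
\Phi_{\gamma,\lambda}:=\bigcup_{\vb\in\Bas_{\gamma,\lambda}}\Phi_\vb
\qquad\text{and}\qquad
\mathcal{D}:=\bigcup_{\gamma\vdash n}\bigcup_{\lambda\in\Lambda_\gamma}\Phi_{\gamma,\lambda}.
\]

\begin{theorem}[{\cite[Thm.~1]{chen}}]\label{Th:frame}
The space $\R[\Sn]$ is the orthogonal direct sum of the spaces $E_\vb$, $\vb\in\Bas$, and each $\Phi_\vb$ is a tight Parseval frame for $E_\vb$. For $\gamma\vdash n$ and $\lambda\in\Lambda_\gamma$, the family $\Phi_{\gamma,\lambda}$ is thus a union of $\kappa_{\gamma,\lambda}$ mutually orthogonal tight Parseval frames. It is a tight Parseval frame for $Z_{\gamma,\lambda}$, and $\mathcal{D}$ is a tight Parseval frame for $\R[\Sn]$.
\end{theorem}

\begin{proof}
For $\vb\in\Bas_\gamma$, the frame operator $\F_\vb:=\sum_\pi\bphi_{\vb,\pi}\bphi_{\vb,\pi}^\top$ has range $E_\vb$. By \eqref{eq:lift}, its entries are
\begin{equation}\label{eq:entries}
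\F_\vb(\sigma,\tau)=\frac{d_\gamma}{n!}\sum_{\pi\in\Pi_\gamma}(\sigma\vb)(\pi)\,(\tau\vb)(\pi)=\frac{d_\gamma}{n!}\,\langle\sigma\vb,\tau\vb\rangle.
\end{equation}

\emph{Step 1: the trace.} Summing $\langle\sigma\vb,\tau\vb\rangle=\langle\vb,\sigma^{-1}\tau\vb\rangle$ over an orthonormal basis gives a trace. So, by \eqref{eq:regular},
\[
\sum_{\vb\in\Bas}\F_\vb(\sigma,\tau)
=\frac1{n!}\sum_{\gamma\vdash n}d_\gamma\tr\bigl(\sigma^{-1}\tau\mid V_\gamma\bigr)
=\frac1{n!}\tr\bigl(\sigma^{-1}\tau\mid\R[\Sn]\bigr).
\]
Left multiplication by $\sigma^{-1}\tau$ permutes the $n!$ basis vectors of $\R[\Sn]$, fixing all of them if $\sigma=\tau$ and none otherwise. Hence $\sum_\vb\F_\vb=\mathbf{I}$, and in particular $\sum_\vb E_\vb=\R[\Sn]$.

\emph{Step 2: the dimension count.} By \eqref{eq:entries}, $\F_\vb$ is a multiple of a Gram matrix of vectors in $V_\gamma$, so $\dim E_\vb\le d_\gamma$. Therefore $\sum_\vb\dim E_\vb\le\sum_\gamma d_\gamma^2=n!$, again by \eqref{eq:regular}, and the sum $\sum_\vb E_\vb=\R[\Sn]$ must be direct. For $\f\in E_\vb$, the uniqueness of the decomposition $\f=\sum_\w\F_\w\f$ now gives $\F_\vb\f=\f$, and $\F_\w\f=0$ for $\w\ne\vb$. Hence
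\[
\sum_\pi\langle\f,\bphi_{\w,\pi}\rangle^2=\langle\f,\F_\w\f\rangle=
\begin{cases}\|\f\|^2,&\w=\vb,\\ 0,&\w\neq\vb.\end{cases}
\]
The first case says that $\Phi_\vb$ is a tight Parseval frame for $E_\vb$, and the second that $E_\vb\perp E_\w$.

By the Pythagorean theorem, any union of the families $\Phi_\vb$ is a tight Parseval frame for its span. For $\Phi_{\gamma,\lambda}$ that span is $Z_{\gamma,\lambda}$, by Prop.~\ref{Pr:span}, and for $\mathcal{D}$ it is $\R[\Sn]$.
\end{proof}

\begin{example}
For $n=3$, the shapes $[3]$, $[2,1]$, and $[1,1,1]$ have $d_\gamma=1,2,1$. The sum in Step~1 is $\frac{1+4+1}{6}$, $\frac{1+0-1}{6}$, or $\frac{1-2+1}{6}$, according to whether $\sigma^{-1}\tau$ is the identity, a transposition, or a $3$-cycle. There are four operators $\F_\vb$, belonging to the eigenvalues $0,1,3,4$. Their ranks are at most $1,2,2,1$, which is just enough to fill $\R^6$.
\end{example}

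\begin{remark}[Frame angles and norms]
The further properties recorded after Thm.~1 in \cite{chen} also follow. Let $\A$ be the matrix with columns $\bphi_{\vb,\pi}$, $\pi\in\Pi_\gamma$. Equality holds throughout Step~2, so $\A\A^\top=\F_\vb$ is an orthogonal projection of rank $d_\gamma$. The rows of $\A$ lie in $V_\gamma$, so the Gram matrix $\A^\top\A$ is the orthogonal projection of $\R[\Pi_\gamma]$ onto $V_\gamma$. Since $\tau\bphi_{\vb,\pi}=\bphi_{\vb,\tau\pi}$, the atoms all have squared norm $d_\gamma/m_\gamma$, and $\A$ restricts to an isometric isomorphism of left modules $V_\gamma\to E_\vb$.
\end{remark}

When $\gamma$ has repeated parts, some of the atoms agree up to sign.

\begin{lemma}[{\cite[Lem.~1]{chen}}]\label{Le:sign}
Suppose that $\gamma_i=\gamma_j=r$ with $i\neq j$, and for $\pi\in\Pi_\gamma$ let $\pi'$ be the result of exchanging blocks $i$ and $j$. Then $\B_{\pi'}\vb=(-1)^r\B_\pi\vb$ for all $\vb\in V_\gamma$.
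\end{lemma}

\begin{proof}
The linear involution $J:\e_\pi\mapsto\e_{\pi'}$ commutes with $\Sn$. For a tableau $t$, let $\beta\in C_t$ be the product of the $r$ transpositions that exchange rows $i$ and $j$ column by column. Then
\[
J\q_t=a_tJ\e_{\pi_t}=a_t\beta\e_{\pi_t}=(-1)^r\q_t.
\]
So $J=(-1)^r$ on $V_\gamma$, and $(\B_{\pi'}\vb)(\sigma)=(J\sigma\vb)(\pi)=(-1)^r(\B_\pi\vb)(\sigma)$ by \eqref{eq:lift}.
\end{proof}

Call two elements of $\Pi_\gamma$ equivalent if they have the same blocks, and let $\bar\Pi_\gamma$ contain one element from each of the $z_\gamma$ classes. Define $\bar\Phi_\vb:=\{\sqrt{m_\gamma/z_\gamma}\,\bphi_{\vb,\pi}\}_{\pi\in\bar\Pi_\gamma}$, and form the unions $\bar\Phi_{\gamma,\lambda}$ and $\bar{\mathcal{D}}$ as before.

\begin{theorem}[{\cite[Thm.~2]{chen}}]\label{Th:reduced}
Thm.~\ref{Th:frame} remains true with $\bar\Phi_\vb$, $\bar\Phi_{\gamma,\lambda}$, and $\bar{\mathcal{D}}$ in place of $\Phi_\vb$, $\Phi_{\gamma,\lambda}$, and $\mathcal{D}$.
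\end{theorem}

\begin{proof}
Each class has $m_\gamma/z_\gamma$ elements, one for each way of permuting the blocks of equal size, and $\bphi_{\vb,\pi}\bphi_{\vb,\pi}^\top$ is constant on it by Lem.~\ref{Le:sign}. So $\bar\Phi_\vb$ and $\Phi_\vb$ have the same frame operator $\F_\vb$.
\end{proof}

\section{Related Work, Revisited}\label{Se:revisited}

\subsection{A Direct Proof of the Classical Decomposition}\label{Se:direct}

\emph{Have the orthogonality relations simply been moved into \eqref{eq:regular}?} Textbooks often derive \eqref{eq:regular} from the orthogonality of characters, but that is not necessary. The standard lemma on rows and columns of tableaux \cite[Sec.~4]{james}, \cite[Sec.~2.4]{sagan} and the familiar count of conjugacy classes are enough. Both statements below are classical (see also \cite[Thm.~5.14.1]{grinberg}), and a reader who accepts \eqref{eq:regular} can skip them. We order shapes lexicographically, so $\nu>\gamma$ means that $\nu_i>\gamma_i$ at the first index where they differ.

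\begin{lemma}\label{Le:rowcol}
If $t$ has shape $\gamma$, then $a_t$ acts as $\q_t\q_t^\top$ on $\R[\Pi_\gamma]$, and as $0$ on $\R[\Pi_\nu]$ for $\nu>\gamma$.
\end{lemma}

\begin{proof}
Let $\mu\in\Pi_\nu$ with $\nu\ge\gamma$. If a block of $\mu$ contains two entries from one column of $t$, then their transposition $s\in C_t$ fixes $\mu$, so $a_t\e_\mu=a_ts\e_\mu=-a_t\e_\mu$ is zero. Such a $\mu$ is not in $C_t\pi_t$, so if $\nu=\gamma$ then $\q_t(\mu)=0$ as well.

Otherwise, choose $\beta\in C_t$ so that, down each column of $\beta t$, the entries belong to blocks of $\mu$ with strictly increasing indices. An entry in row $i$ then belongs to a block of index at least $i$. So for every $i$, the first $i$ blocks of $\mu$ lie within the first $i$ rows of $\beta t$. Comparing sizes rules out $\nu>\gamma$, and for $\nu=\gamma$ it forces $\mu=\beta\pi_t$. In that case $a_t\e_\mu=\sign(\beta)\q_t=\q_t(\mu)\q_t$.
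\end{proof}

\begin{proposition}\label{Pr:regular}
The map $\rho:\R[\Sn]\to\bigoplus_{\gamma\vdash n}\End(V_\gamma)$ that sends $\f$ to its actions on the Specht modules is bijective. Consequently, \eqref{eq:regular} holds.
\end{proposition}

\begin{proof}
Fix $t$ of shape $\gamma$. By Lem.~\ref{Le:rowcol}, the element $\sigma a_t\tau^{-1}$ acts as $\q_{\sigma t}\q_{\tau t}^\top$ on $V_\gamma$ and as $0$ on $V_\nu$ for $\nu>\gamma$. The operators $\q_{\sigma t}\q_{\tau t}^\top$ span $\End(V_\gamma)$, because the vectors $\q_{\sigma t}$ span $V_\gamma$. By induction from the smallest shape upward, the image of $\rho$ contains every summand, so $\rho$ is surjective.

Let $\mathcal{C}\subseteq\R[\Sn]$ be the space of functions that are constant on conjugacy classes. These classes are the cycle types, so $\dim\mathcal{C}$ is the number of shapes. For any $\f$, the average $\f^\natural:=\frac1{n!}\sum_\tau\tau\f\tau^{-1}$ lies in $\mathcal{C}$ and satisfies $\f^\natural(1)=\f(1)$. If $\rho(\f)$ is a tuple of scalar operators, then $\rho(\f^\natural)=\rho(\f)$. By surjectivity, $\rho(\mathcal{C})$ therefore contains all such tuples. They form a space of dimension $\dim\mathcal{C}$, so $\rho$ is injective on $\mathcal{C}$. Now suppose that $\rho(\f)=0$. For every $\sigma$, the class function $(\sigma^{-1}\f)^\natural$ is in the kernel of $\rho$ and hence is zero. Its value at the identity is $\f(\sigma)$, so $\f=0$.

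Finally, $\rho$ commutes with left multiplication, and evaluation on a basis of $V_\gamma$ identifies the left module $\End(V_\gamma)$ with $V_\gamma^{\oplus d_\gamma}$.
\end{proof}

\subsection{Comparison of the Three Approaches}

All three approaches rely on \eqref{eq:regular} or a stronger form of it. Tab.~\ref{Tab:compare} lists what each uses in addition. In the first two, the Specht modules must also be shown to be irreducible and pairwise inequivalent, and the listed tools depend in turn on Schur's lemma. None of this is needed in Sec.~\ref{Se:proof} or in Sec.~\ref{Se:direct}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Approach & Tightness of each piece & Orthogonality of the pieces\\
\midrule
Group frames \cite{chen} & double centralizer theorem, & uniqueness of invariant inner products,\\
 & tightness of irreducible orbits & orthogonality of isotypic components\\[3pt]
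Coefficient functions \cite{beck1,beck2} & Schur orthogonality & Schur orthogonality\\[3pt]
This note & \multicolumn{2}{l}{one trace and one dimension count, for both}\\
\bottomrule
\end{tabular}
\caption{What each approach uses beyond the decomposition \eqref{eq:regular}.}\label{Tab:compare}
\end{table}

\section{Extensions}\label{Se:extensions}

We close with two settings to which the argument carries over.

\subsection{Other Cayley Graphs}

Steps 1 and 2 apply to arbitrary orthonormal bases $\Bas_\gamma$, and the graph enters Prop.~\ref{Pr:span} only through \eqref{eq:laplacians}. Both theorems therefore hold, with the same proofs, for the Laplacian $\f\mapsto\sum_{s\in\Sn}w(s)(\f-\f s)$ of any weighted Cayley graph of $\Sn$ with $w(s)=w(s^{-1})$, as considered in \cite{beck2}.

\subsection{Other Groups}

Let a finite group $G$ act on finite sets $X_i$, and let $V_i\subseteq\R[X_i]$ be invariant subspaces with $\R[G]\cong\bigoplus_iV_i^{\oplus r_i}$. Lift an orthonormal basis of each $V_i$ by \eqref{eq:lift}, and scale by $\sqrt{r_i/|G|}$. Step~1 shows that the result is a tight Parseval frame for $\R[G]$. If $r_i=\dim V_i$ for all $i$, then Step~2 splits it into mutually orthogonal frames, one for each basis vector. This last hypothesis cannot simply be dropped. For the cyclic group of order $3$ acting on itself, the plane of functions with sum zero has multiplicity one, and the liftings of either of its two basis vectors span that same plane.

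\end{document}
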